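# The Worst-Case Cost of Ellipsoidal Sample Regions in Derivative-Free Optimization with Unrelaxable Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based method can keep its sample points feasible by choosing them from ellipsoids inscribed in the feasible region. We determine the worst-case cost of this restriction. On an $n$-dimensional simplex, every quadratic interpolation set drawn from one inscribed ellipsoid has poisedness constant $\Omega(n)$, and $O(n)$ is attainable on every polytope.

Under Gaussian noise of variance $\sigma^2$, an adaptive method that samples from $K$ ellipsoids in a simplex needs $\Omega((n+n^3/K^2)\sigma^2/\varepsilon^2)$ evaluations to estimate pointwise, or to minimize, an unknown linear function to accuracy $\varepsilon$. For estimation or global minimization of a quadratic, it needs $\Omega((n^2+n^6/K^2)\sigma^2/\varepsilon^2)$. For $\varepsilon\le\sigma$, the estimation bounds are attained on every polytope, and the minimization bounds are attained on simplices up to a logarithm. The results extend to every fixed degree.

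## 1 Introduction

In derivative-free optimization (DFO), an objective is accessible only through its values, which may be expensive and noisy. We consider problems of the form

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n \mid Ax\le b\},$$

where the constraints are *unrelaxable*: $f$ cannot be evaluated outside $\mathcal F$. At an iterate $x^{(k)}$, a trust-region method needs a model of $f$ on the polytope

$$P^{(k)}=\mathcal F\cap\{x \mid \|x-x^{(k)}\|_\infty\le\Delta_k\}.$$

Hallock and Billups [1] study two ways of sampling this polytope. The *ellipsoidal* approach inscribes an ellipsoid in $P^{(k)}$ and takes new sample points from it. The *polyhedral* approach may sample anywhere in $P^{(k)}$. They give a convergence analysis for the first and try several rules for placing the ellipsoid, yet the second does better in their experiments. We ask how much any rule for choosing ellipsoids and sample points can achieve.

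Let $D$ be the dimension of the space of polynomials of degree at most $d$, with $d$ fixed. We first consider geometry. An ellipsoid inscribed in a simplex contains only $O(\Lambda^2)$ points of any set that is $\Lambda$-poised on the simplex, whatever the dimension (Theorem 5.2). A single ellipsoid therefore forces $\Lambda=\Omega(\sqrt D)$. We attain this order on every polytope, using ellipsoids that meet the suitability conditions of [1] (Theorem 6.3 and Corollary 6.4).

We then consider entire runs of an algorithm. The algorithm may choose $K$ ellipsoids adaptively, repeat evaluations, and process its data in any way. Under Gaussian noise and for $\varepsilon\le\sigma$, the worst-case number of evaluations needed to estimate a polynomial of degree at most $d$ pointwise has exact order

$$D\left(1+\frac DK\right)^2\frac{\sigma^2}{\varepsilon^2}. \tag{1}$$

The same lower bound holds for finding an $\varepsilon$-minimizer (Theorems 7.2 and 7.6). If the noise is instead bounded by $\delta$, the best accuracy of a deterministic method on a simplex has order $\delta(1+D/K)$, even with unlimited evaluations (Theorems 7.3 and 7.6). On a simplex, the orders are as follows.

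| | One ellipsoid | $K$ ellipsoids | Unrestricted |
|---|---|---|---|
| Poisedness constant, $d=2$ | $n$ | at least $n/\sqrt K$ | $1$ |
| Evaluations for estimation, in units of $\sigma^2/\varepsilon^2$, $d=1$ | $n^3$ | $n+n^3/K^2$ | $n$ |
| The same, $d=2$ | $n^6$ | $n^2+n^6/K^2$ | $n^2$ |
| Error under bounded noise, in units of $\delta$, $d=2$ | $n^2$ | $1+n^2/K$ | $1$ |

A simplex can arise as $\mathcal F$ itself, or as $P^{(k)}$ at a sharp vertex. For example, if the constraints are $x_1,\dots,x_{n-1}\ge0$ and $x_1+\dots+x_{n-1}\le x_n$, and $x^{(k)}=0$, then $P^{(k)}$ is a simplex for every $\Delta_k$.

## 2 Notation

We write $[r]=\{1,\dots,r\}$ and $t^+=\max\{t,0\}$. The coordinate vectors are $e_j$, the vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Fix $d\ge1$. The space $\mathcal P_n^d$ of polynomials of degree at most $d$ has dimension $D=\binom{n+d}{d}$, and $D\le(n+1)^d\le d!\,D$. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change between occurrences.

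**Matrices.** The $j$-th row of $G$ is $G_j$, and $G^{\otimes d}$ is its Kronecker power. If $G$ has singular values $s_i$, then $\|G\|_{(p)}=(\sum_i s_i^p)^{1/p}$. In particular, $\|G\|_{(2)}$ is the Frobenius norm. We use two standard inequalities [17]:

$$\|GH\|_{(r)}\le\|G\|_{(p)}\|H\|_{(q)}\quad\text{if } p,q>0,\ \tfrac1r=\tfrac1p+\tfrac1q, \tag{2}$$

$$\|G+H\|_{(p)}^p\le\|G\|_{(p)}^p+\|H\|_{(p)}^p\quad\text{if } 0<p\le1. \tag{3}$$

**Sets.** Polytopes and simplices have nonempty interior, and $\|q\|_P=\max_{x\in P}|q(x)|$. An *ellipsoid* is a set $E=\{c+Lu \mid \|u\|\le1\}$. The matrix $L$ may be singular, so a single point is an ellipsoid. The dilate of $E$ by $\beta>0$ is $E(\beta)=\{c+Lu \mid \|u\|\le\beta\}$.

## 3 Background

### 3.1 Literature Review

**Feasible interpolation.** The theory of poised sets on balls is developed in [2] and transferred to ellipsoids in [1]. Hough and Roberts [3] and Roberts [4] measure poisedness on the feasible part of the trust region, as we do. They construct well-poised sets whose points may lie anywhere in that part. The growth of Lebesgue constants with the dimension is studied in [5, 6], also with unrestricted nodes.

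**Convex geometry.** For one ellipsoid and $d=1$, the poisedness lower bound reflects a classical fact: the width of a regular simplex is of order $\sqrt n$ times its inradius [7]. The upper bound is a form of full-dimensional Dvoretzky–Rogers factorization, which is studied for symmetric bodies in [8]. John's inclusions [19] immediately give the factor $\sqrt n$ for symmetric bodies, but only $n$ in general. We obtain $\sqrt n$ without symmetry.

**Noisy sampling.** With unrestricted sampling, the order $D\sigma^2/\varepsilon^2$ is classical in optimal design [11]. In bandit optimization, exploration in Dikin ellipsoids [9] has a weaker known dependence on dimension than exploration by John's contact points [10]. That comparison is between upper bounds.

The closest lower bounds we know are those of Hong, Lee and Yu [12]. For unconstrained strongly convex problems, they show that estimators based on uniform sampling from a single convex body depend suboptimally on the Hessian spectrum. Schemes that use several bodies are outside the scope of their comparison. Our obstruction comes from feasibility, and it applies to all adaptive methods and any number of ellipsoids. Borrowed proof ideas are credited where they are used.

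### 3.2 Sample Set Geometry

A set $Y=\{y^{(1)},\dots,y^{(D)}\}$ is *$\Lambda$-poised on $P$* if there are $\ell_1,\dots,\ell_D\in\mathcal P_n^d$ with $\ell_i(y^{(j)})=\delta_{ij}$ and $\|\ell_i\|_P\le\Lambda$. By Cramer's rule, a subset of $P$ that maximizes the absolute Vandermonde determinant is $1$-poised on $P$. Unrestricted sampling therefore always permits $\Lambda=1$.

We pass from linear to higher-degree interpolation by the classical principal lattice [18].

**Lemma 3.1** *Suppose the barycentric coordinates of a simplex satisfy $\|\lambda_j\|_P\le\Lambda_1$ for all $j$, where $\Lambda_1\ge1$. Then the simplex contains a set that is $(d\Lambda_1)^d$-poised on $P$.*

**Proof:** Take the $D$ points with barycentric coordinates $\alpha/d$, where $\alpha\in\mathbb Z_{\ge0}^{n+1}$ and $\sum_j\alpha_j=d$. The polynomial

$$\ell_\alpha=\prod_j\prod_{i=0}^{\alpha_j-1}\frac{d\lambda_j-i}{i+1}$$

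takes the value $\prod_j\binom{\alpha'_j}{\alpha_j}=\delta_{\alpha\alpha'}$ at $\alpha'/d$. Each of its $d$ factors is bounded on $P$ by $(d\Lambda_1+i)/(i+1)\le d\Lambda_1$. □

We also use polarization. For $J=(j_1,\dots,j_d)$ and a vector $t$, write $t_J=t_{j_1}\cdots t_{j_d}$. Given points $z^{(1)},\dots,z^{(r)}$ and $q\in\mathcal P_n^d$, homogenization gives a symmetric array $B_q$ such that

$$q\Big(\sum_j t_jz^{(j)}\Big)=\sum_{J\in[r]^d}B_q(J)\,t_J\qquad\text{whenever }\sum_jt_j=1. \tag{4}$$

The polarization identity expresses its entries as

$$B_q(J)=\frac1{d!}\sum_{\emptyset\ne I\subseteq[d]}(-1)^{d-|I|}\,|I|^d\;q\Big(\frac1{|I|}\sum_{i\in I}z^{(j_i)}\Big). \tag{5}$$

If all the points lie in $P$, it follows that

$$|B_q(J)|\le\gamma_d\|q\|_P,\qquad \gamma_d=\frac1{d!}\sum_{k=1}^d\binom dk k^d. \tag{6}$$

In particular, $\gamma_1=1$ and $\gamma_2=3$.

## 4 Algorithm Template

Our evaluation bounds apply to every method of the following form. All of its rules are assumed to be measurable.

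**Algorithm 1: A $K$-Ellipsoid Method on a Polytope $P$**

- **Step 0 (Initialization).** Draw a random seed $\omega$.
- **Step 1 (Sampling).** For $i=1,\dots,N$, choose $y^{(i)}$ as a function of $\omega$ and the earlier responses, and receive $o_i=f(y^{(i)})+\xi_i$.
- **Step 2 (Output).** Return a model $m:P\to\mathbb R$ or a point $\hat x\in P$.

The one restriction is that, on every run, the sample points can be covered by $K$ ellipsoids contained in $P$. These ellipsoids may be chosen after the run has ended.

When $\mathcal F$ is a polytope, $k$ iterations of the method of [1] with feasible ellipsoids form a $(2k+1)$-ellipsoid method on $\mathcal F$. Each iteration contributes an ellipsoid and at most one trial point, and the starting point accounts for the last ellipsoid. Reusing points, adding regression points in the ellipsoids, and averaging repeated evaluations do not change this count. Unrestricted methods are included by taking $K=N$.

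**Definition 4.1** *A method* estimates to accuracy $\varepsilon$ *if $\Pr(|m(x)-f(x)|\le\varepsilon)\ge2/3$ for every $f\in\mathcal P_n^d$ and every $x\in P$. It* minimizes to accuracy $\varepsilon$ *if $\Pr(f(\hat x)\le\min_Pf+\varepsilon)\ge2/3$ for every $f\in\mathcal P_n^d$.*

## 5 Ellipsoids in a Simplex

Let $S$ be a simplex with barycentric coordinates $\lambda(x)\in\mathbb R^{n+1}$. In this section and in Sections 7.1–7.3, the array $B_q$ refers to the vertices of $S$. All of our lower bounds start from the following factorization.

**Lemma 5.1** *Let $E\subseteq S$ be an ellipsoid with center $c$, let $\mu=\lambda(c)$, and let $\beta>0$. There is a matrix $\Gamma$, with rows indexed by $J\in[n+1]^d$ and $\|\Gamma_J\|\le(1+\beta)^d\mu_J$, such that every $y\in E(\beta)$ satisfies*

$$\lambda(y)^{\otimes d}=\Gamma w\quad\text{for some } w \text{ with }\|w\|\le1.$$

**Proof:** Write $\lambda(c+Lu)=\mu+Hu$. This vector is nonnegative for all $\|u\|\le1$, so $\|H_j\|\le\mu_j$. For $\|u\|\le\beta$, we have $\mu+Hu=Gv$, where

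$$G=\sqrt{1+\beta}\,\big[\,\mu\ \ \sqrt\beta H\,\big],\qquad v=\frac{1}{\sqrt{1+\beta}}\begin{pmatrix}1\\ u/\sqrt\beta\end{pmatrix}.$$

Here $\|G_j\|\le(1+\beta)\mu_j$ and $\|v\|\le1$. Take $\Gamma=G^{\otimes d}$ and $w=v^{\otimes d}$. □

Since $\sum_J\mu_J=1$, the sum of the row norms of $\Gamma$ is bounded independently of $n$.

**Theorem 5.2** *Let $Y$ be $\Lambda$-poised on a simplex $S$. For every ellipsoid $E\subseteq S$ and every $\beta>0$,*

$$|Y\cap E(\beta)|\le\gamma_d^2(1+\beta)^{2d}\Lambda^2.$$

*In particular, if $Y$ is covered by $K$ ellipsoids contained in $S$, then $\Lambda\ge 2^{-d}\gamma_d^{-1}\sqrt{D/K}$.*

**Proof:** Let $y^{(1)},\dots,y^{(s)}$ be the points of $Y$ in $E(\beta)$, and write $\lambda(y^{(j)})^{\otimes d}=\Gamma w^{(j)}$ as in Lemma 5.1. Discard the indices $J$ with $\mu_J=0$, since their rows of $\Gamma$ vanish.

By (4), the equations $\ell_i(y^{(j)})=\delta_{ij}$ say that $I_s=M_1M_2M_3$, where

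- $M_1$ has entries $B_{\ell_i}(J)\sqrt{\mu_J}$,
- $M_2$ has rows $\Gamma_J/\sqrt{\mu_J}$,
- $M_3$ has columns $w^{(j)}$.

By (6) and Lemma 5.1, their Frobenius norms are at most $\gamma_d\Lambda\sqrt s$, $(1+\beta)^d$, and $\sqrt s$, respectively. Applying (2) twice gives

$$s^{3/2}=\|I_s\|_{(2/3)}\le\gamma_d(1+\beta)^d\Lambda\,s.$$

This proves the first claim. The second follows by summing over the $K$ ellipsoids with $\beta=1$. □

The parameter $\beta$ covers methods that, like the one in [1], retain old points from a fixed dilate of the sample region.

## 6 An Ellipsoidal Sample Set of Optimal Order

### 6.1 Construction

We now show that the order $\sqrt D$ can be attained on every polytope. The main step is to replace an isotropic random vector by a bounded one that remains correlated with it in every direction. We do this through the second-order conditions of a maximization over rotations. The idea of obtaining bounded functions from such a maximization is adapted from Nazarov's solution of the coefficient problem [14], which maximizes over signs.

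**Lemma 6.1** *Let $Z$ be a finitely supported random vector in $\mathbb R^n$ with $\mathbb E ZZ^T=I$ and $\|Z\|^2=n$. There is a function $V$ of $Z$, with values in $[-4,4]^n$, such that $W=\mathbb E VZ^T$ is invertible and $\|W^{-1}\|\le2$.*

**Proof:** For $n\le3$, take $V=Z$. Suppose $n\ge4$, and define

$$\Psi(t)=16\log\cosh(t/4),\qquad \psi(t)=\Psi'(t)=4\tanh(t/4).$$

Then $|\psi|\le4$, $t\psi(t)\le t^2$, and $\psi'(t)\ge1-t^2/16$.

Choose an orthogonal matrix $O$ that maximizes $\mathbb E\sum_j\Psi((OZ)_j)$. Put $U=OZ$, $V=(\psi(U_j))_j$, and $M=\mathbb E VU^T$. Note that $\mathbb EUU^T=I$ and $\|U\|^2=n$. For any skew-symmetric $\Omega$, the second derivative of the objective along $e^{t\Omega}O$ is nonpositive at $t=0$:

$$\mathbb E\sum_j\psi'(U_j)(\Omega U)_j^2+\mathbb E\,V^T\Omega^2U\le0. \tag{7}$$

Fix a unit vector $v$, and let $\Omega_l=ve_l^T-e_lv^T$ for $l\in[n]$. Direct expansion gives

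$$\sum_l\Omega_l^2=-(n-2)vv^T-I,\qquad X_j:=\sum_l(\Omega_lU)_j^2=\|v_jU-(v^TU)e_j\|^2.$$

Hence $\sum_jX_j=n+(n-2)(v^TU)^2$ and $X_j\le2nv_j^2+2(v^TU)^2$. These imply

$$\mathbb E\sum_jX_j=2n-2,\qquad \mathbb E\sum_jU_j^2X_j\le4n.$$

Sum (7) over $\Omega_1,\dots,\Omega_n$ and use $V^TU\le n$. We obtain

$$(n-2)\,v^TMv\ \ge\ \mathbb E\sum_j\psi'(U_j)X_j-\mathbb EV^TU\ \ge\ (2n-2)-\frac n4-n\ \ge\ \frac{n-2}2.$$

Thus $\|Mv\|\ge1/2$ for every unit vector $v$. Since $W=MO$, the result follows. □

To turn $n$ linear functions into $n+1$ barycentric coordinates, we use a Haar matrix, as in the construction of bounded biorthogonal systems [15].

**Lemma 6.2** *There is an $(n+1)\times n$ matrix $H$ with $HH^T=I-ee^T/(n+1)$ and $\|H_j\|_1\le5$ for every $j$.*

**Proof:** Starting from $[n+1]$, recursively split each set of size $k\ge2$ into parts of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. To each of the $n$ splits assign a column equal to $\sqrt{k_2/(kk_1)}$ on the first part, $-\sqrt{k_1/(kk_2)}$ on the second, and zero elsewhere. These columns form an orthonormal basis of $e^\perp$.

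The entries of such a column are at most $\sqrt{2/k}$ in absolute value. The split sets containing a given index, listed in increasing order, have sizes at least $2^i+1$ for $i=0,1,\dots$. Hence $\|H_j\|_1\le\sqrt2\sum_{i\ge0}2^{-i/2}<5$. □

**Theorem 6.3** *Let $P$ be a polytope and $x\in P$. There is an ellipsoid $E\subseteq P$ such that*

1. *$x\in E(\sqrt2)$,*
2. *$E$ contains a translate of $P/(\sqrt8\,n)$,*
3. *$E$ contains a set that is $(340\,d\sqrt n)^d$-poised on $P$.*

**Proof:** The statement is affinely invariant, so assume that the unit ball is the ellipsoid of largest volume in $P$. By John's theorem [19], $P$ lies in the ball of radius $n$. Moreover, there are unit vectors $u^{(i)}$ and weights $p_i>0$ such that

$$\sum_ip_i=1,\qquad\sum_ip_iu^{(i)}=0,\qquad n\sum_ip_iu^{(i)}u^{(i)T}=I,\qquad u^{(i)T}y\le1\ \text{ on }P.$$

Let $Z=\sqrt n\,u^{(i)}$ with probability $p_i$, and take $W$ from Lemma 6.1. Because $\mathbb EZ=0$, every $y\in P$ satisfies

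$$\|Wy\|_\infty\le4\,\mathbb E|Z^Ty|=8\,\mathbb E(Z^Ty)^+\le8\sqrt n. \tag{8}$$

If $\|x\|\le1$, let $E$ be the ball of radius $1/\sqrt8$ about $x/2$, which lies in the unit ball. Otherwise, let

$$E=\{(1-t)x+s \mid s^Tx=0,\ (t-\tfrac12)^2+\|s\|^2\le\tfrac18\}.$$

On this set $0<t<1$, and the calculation of [1, Lemma 7.5] gives $\|s\|^2\le t^2-2(t-\frac14)^2\le t^2$. Thus $(1-t)x+t(s/t)\in P$.

In both cases $x\in E(\sqrt2)$, and $E$ contains the ball of radius $1/\sqrt8$ about $x/2$. This proves the first two claims.

With $H$ from Lemma 6.2, that ball contains the points

$$y^{(j)}=\frac x2+\frac{1}{2\sqrt8}W^{-1}H^Te_j,\qquad j\in[n+1].$$

The affine map

$$\lambda(y)=\frac e{n+1}+2\sqrt8\,HW\Big(y-\frac x2\Big)$$

satisfies $\lambda(y^{(j)})=e_j$, so it gives the barycentric coordinates of their simplex. By (8),

$$\|\lambda_j\|_P\le\tfrac12+2\sqrt8\cdot5\cdot12\sqrt n\le340\sqrt n.$$

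Lemma 3.1 now proves the third claim. □

### 6.2 Suitability

In [1, Definition 5.1], a sequence of ellipsoids is *suitable* if $E^{(k)}\subseteq P^{(k)}$, $x^{(k)}\in E^{(k)}(\sqrt2)$, and the matrices defining the ellipsoids have condition numbers bounded independently of $k$.

**Corollary 6.4** *Suppose that $A\bar x<b$ for some $\bar x$, and that $x^{(k)}\in\mathcal F$ and $0<\Delta_k\le\Delta_{\max}$ for all $k$. Then Theorem 6.3, applied to $P^{(k)}$ and $x^{(k)}$, gives a suitable sequence.*

**Proof:** Normalize the rows of $A$. Choose $t_0>0$ so that $\mathcal F_t=\{x \mid Ax\le b-te\}$ is nonempty for $t\le t_0$. By Hoffman's bound [20], there is an $h$ depending only on $A$ such that every point of $\mathcal F$ is within distance $ht$ of $\mathcal F_t$ for $0\le t\le t_0$.

Let $\eta=\min\{t_0/\Delta_{\max},1/(h+1)\}$ and $t=\eta\Delta_k$. The ball of radius $t$ about the point of $\mathcal F_t$ nearest to $x^{(k)}$ lies in $P^{(k)}$. The semiaxes of $E^{(k)}$ therefore lie between $\eta\Delta_k/(\sqrt8n)$ and $\sqrt n\,\Delta_k$. Its condition number is at most $8n^3/\eta^2$. □

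## 7 Complexity Analysis

### 7.1 The spectrum of the sample matrix

On a simplex $S$, let $\phi(x)\in\mathbb R^D$ list the monomials $\phi_\alpha(x)=\prod_j\lambda_j(x)^{\alpha_j}$ with $\sum_j\alpha_j=d$. They form a basis of $\mathcal P_n^d$, and $\|\phi(x)\|\le\|\phi(x)\|_1\le1$ on $S$.

**Lemma 7.1** *For each ellipsoid $E\subseteq S$, there is a matrix $T$ with $\|T\|_{(1)}\le2^d$ and $\phi(E)\subseteq\{Tw \mid \|w\|\le1\}$. If $y^{(1)},\dots,y^{(N)}$ are covered by $K$ ellipsoids in $S$, then the matrix $\Phi$ with rows $\phi(y^{(i)})^T$ satisfies*

$$\|\Phi\|_{(2/3)}^{2/3}\le(4^dK^2N)^{1/3}.$$

**Proof:** Apply Lemma 5.1 with $\beta=1$, and let $T$ consist of the rows $\Gamma_J$ with $J$ nondecreasing. Its norm $\|T\|_{(1)}$ is at most the sum of its row norms, which is at most $2^d$.

Assign each sample point to an ellipsoid that contains it, with $N_k$ points assigned to the $k$-th ellipsoid. The corresponding block of $\Phi$ has the form $W^{(k)}T^{(k)T}$, where $\|W^{(k)}\|_{(2)}\le\sqrt{N_k}$. By (2), (3), and concavity,

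$$\|\Phi\|_{(2/3)}^{2/3}\le\sum_k\big(2^d\sqrt{N_k}\big)^{2/3}\le(4^dK^2N)^{1/3}.\qquad\square$$

### 7.2 Gaussian noise

We hide one large coefficient among many random ones and compare the resulting distributions in Hellinger distance. This strategy is familiar from lower bounds for data streams [13]. The task here is to control adaptive sampling using only the spectrum of $\Phi$.

**Theorem 7.2** *Let the errors $\xi_i$ be independent $N(0,\sigma^2)$ variables, and let $\varepsilon,\sigma>0$. If a $K$-ellipsoid method on a simplex estimates or minimizes to accuracy $\varepsilon$, then*

$$N\ge c_d\,D\left(1+\frac DK\right)^2\frac{\sigma^2}{\varepsilon^2}.$$

**Proof:** By scaling, assume $\varepsilon=1$. Let $\theta\in\mathbb R^D$ have density $\pi(\theta)=\prod_l\pi_0(\theta_l)$, where

$$\pi_0(t)=\tfrac{315}{256}\big((1-t^2)^+\big)^4.$$

With $\rho=7d^d$, define the random objectives

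$$f_\alpha^\pm=\theta^T\phi\pm\rho\,\phi_\alpha.$$

The seed $\omega$ and the response vector $o$ determine the sample points, the matrix $\Phi$, and the output. For a fixed objective $\theta^T\phi$, the density of $o$ given $\omega$ is

$$\mathcal L(\theta)=C\exp\big(-\|o-\Phi\theta\|^2/(2\sigma^2)\big),$$

where $C$ depends only on $N$ and $\sigma$. Under $f_\alpha^\pm$, the density is therefore

$$p_\alpha^\pm=\int\pi(\theta)\,\mathcal L(\theta\pm\rho e_\alpha)\,d\theta.$$

Let $a_\alpha=\mathbb E_\omega\int\sqrt{p_\alpha^+p_\alpha^-}\,do$.

*A successful method makes every $a_\alpha$ small.* On $S$ we have $|\theta^T\phi|\le1$. Also, $\phi_\alpha$ vanishes at some vertex, and $\rho\phi_\alpha\ge7$ at the point $x_\alpha$ with barycentric coordinates $\alpha/d$. Hence

$$f_\alpha^+(x_\alpha)\ge6,\qquad f_\alpha^-(x_\alpha)\le-6,\qquad\min_Sf_\alpha^+\le1.$$

A $1$-minimizer of $f_\alpha^+$ thus has $\rho\phi_\alpha\le3$, whereas a $1$-minimizer of $f_\alpha^-$ has $\rho\phi_\alpha\ge4$.

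Consider the event $\{m(x_\alpha)>0\}$ for estimation, or $\{\rho\phi_\alpha(\hat x)\le3\}$ for minimization. It has probability at least $2/3$ under $f_\alpha^+$ and at most $1/3$ under $f_\alpha^-$. By Cauchy–Schwarz, the total variation distance between the two distributions is at most $(1-a_\alpha^2)^{1/2}$. It follows that

$$a_\alpha\le\sqrt{8/9}<19/20\qquad\text{for every }\alpha. \tag{9}$$

*A small budget makes the average of the $a_\alpha$ large.* Put

$$R=\min\{N/\sigma^2,\ (4^dK^2N/\sigma^2)^{1/3}\}.$$

Fix $(\omega,o)$. Let $\Pi$ be the orthogonal projection onto the right singular vectors of $\Phi$ whose singular values $s_i$ exceed $\sigma$. Since $\|\Phi\|_{(2)}^2\le N$ and $\min\{1,t\}\le t^{1/3}$ for $t\ge0$, Lemma 7.1 gives

$$\operatorname{tr}\Pi+\frac{\|\Phi(I-\Pi)\|_{(2)}^2}{\sigma^2}=\sum_i\min\Big\{1,\frac{s_i^2}{\sigma^2}\Big\}\le R. \tag{10}$$

Split $\rho e_\alpha=u+v$, with $u=\rho\Pi e_\alpha$. Because $(\omega,o)$ is fixed, these vectors do not depend on the integration variable $\theta$. Translation therefore gives $p_\alpha^\pm=\int\pi(\theta\mp u)\mathcal L(\theta\pm v)\,d\theta$. By Cauchy–Schwarz and the parallelogram law,

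$$\sqrt{p_\alpha^+p_\alpha^-}\ \ge\ e^{-\|\Phi v\|^2/(2\sigma^2)}\int\sqrt{\pi(\theta-u)\pi(\theta+u)}\;\mathcal L(\theta)\,d\theta. \tag{11}$$

For $|t|<1$ and any real $h$,

$$\sqrt{\pi_0(t-h)\pi_0(t+h)}=\pi_0(t)\left[\Big(1-\frac{h^2}{(1-t)^2}\Big)^{+}\Big(1-\frac{h^2}{(1+t)^2}\Big)^{+}\right]^2.$$

Set $g(t)=(1-t)^{-2}+(1+t)^{-2}$. For nonnegative arguments, we have $e^{-t}\ge(1-t)^+$ and $\prod_i(1-t_i)^+\ge1-\sum_it_i$. Thus (11) yields

$$\sqrt{p_\alpha^+p_\alpha^-}\ \ge\int\pi(\theta)\mathcal L(\theta)\left[1-2\rho^2\sum_l\Pi_{l\alpha}^2\,g(\theta_l)-\frac{\rho^2\|\Phi(I-\Pi)e_\alpha\|^2}{2\sigma^2}\right]d\theta.$$

We now average over $\alpha$. We have $\sum_\alpha\Pi_{l\alpha}^2=\Pi_{ll}$, and $\sum_l\Pi_{ll}^2\le\operatorname{tr}\Pi\le R$. By Cauchy–Schwarz and (10), the average of the bracket is at least

$$1-\frac{2\rho^2\sqrt R}{D}\Big(\sum_lg(\theta_l)^2\Big)^{1/2}-\frac{\rho^2R}{2D}.$$

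This expression does not depend on $(\omega,o)$, and $\int\mathcal L(\theta)\,do=1$. Moreover,

$$\int_{-1}^1 g(t)^2\pi_0(t)\,dt=\frac{315}{64}\int_{-1}^1(1+t^2)^2dt=\frac{147}8<25.$$

Integrating and applying Jensen's inequality, we obtain

$$\frac1D\sum_\alpha a_\alpha\ \ge\ 1-10\rho^2\sqrt{\frac RD}-\frac{\rho^2R}{2D}. \tag{12}$$

Together, (9) and (12) force $R\ge D/(210\rho^2)^2$. By the definition of $R$, both $N\ge c_dD\sigma^2$ and $N\ge c_dD^3\sigma^2/K^2$ hold. Since $D(1+D/K)^2\le2D+2D^3/K^2$, the theorem follows. □

### 7.3 Bounded noise

When the errors are merely bounded, repeated evaluations need not help, and we obtain a lower bound on the number of ellipsoids. For $K=1$, the order below is the familiar growth of a Chebyshev polynomial under extrapolation by a factor $n$.

**Theorem 7.3** *Consider a deterministic $K$-ellipsoid method on a simplex $S$, with any number of evaluations, and let $\delta>0$. There are $f\in\mathcal P_n^d$ and errors $|\xi_i|\le\delta$ for which the output error, $f(\hat x)-\min_Sf$ or $\sup_S|m-f|$, is at least $c_d\,\delta(1+D/K)$.*

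**Proof:** Answer every query with zero, and take $K$ ellipsoids in $S$ that cover the queries. If $|f|\le\delta$ on these ellipsoids, then both $f$ and $-f$ are consistent with the answers. For one of them, the output error is at least half of $\operatorname{osc}f=\max_Sf-\min_Sf$.

Place the $K$ matrices from Lemma 7.1 side by side to form a matrix $T$, so that $\|T\|_{(1)}\le2^dK$. At most $D/2$ of its singular values exceed $\tau=2^{d+1}K/D$. Let $\Pi$ project onto the orthogonal complement of the corresponding left singular vectors. Then $\Pi_{\alpha\alpha}\ge1/2$ for some $\alpha$.

Put $\theta=\Pi e_\alpha$ and $q=\theta^T\phi$. Since $\|T^T\theta\|\le\tau$, we have $|q|\le\tau$ on all the ellipsoids. On the other hand, $\theta_\alpha\ge1/2$ is a sum of at most $d!$ entries of $B_q$. By (6), $\|q\|_S\ge1/(2\,d!\,\gamma_d)$.

The function $f=\delta q/\tau$ is therefore admissible, and

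$$\operatorname{osc}f\ge\delta(X-1),\qquad X=\frac{D}{2^{d+2}\,d!\,\gamma_dK}.$$

The function $\delta\lambda_1$ is also admissible and has oscillation $\delta$. Finally, $\max\{X-1,1\}\ge(X+1)/3$. □

### 7.4 Matching methods

The upper bounds need no adaptivity. We begin with a standard exchange argument from optimal design; see [16].

**Lemma 7.4** *Every polytope $P$ contains points $z^{(1)},\dots,z^{(2n+1)}$ for which there is an affine map $t:\mathbb R^n\to\mathbb R^{2n+1}$ satisfying*

$$\sum_jt_j(x)=1,\qquad\sum_jt_j(x)z^{(j)}=x,\qquad\|t(x)\|\le1\qquad\text{for all }x\in P.$$

**Proof:** Write $\tilde x=(1,x)$. Choose the points, allowing repetitions, to maximize $\det V$, where $V=\sum_j\tilde z^{(j)}\tilde z^{(j)T}$. Define $t_j(x)=\tilde z^{(j)T}V^{-1}\tilde x$. The two identities hold, and $\|t(x)\|^2=\tilde x^TV^{-1}\tilde x$.

Given $x\in P$, add $z^{(0)}=x$ and put $V'=V+\tilde x\tilde x^T$. The $2n+2$ numbers $h_j=\tilde z^{(j)T}V'^{-1}\tilde z^{(j)}$ sum to $n+1$. Deleting $z^{(j)}$ multiplies $\det V'$ by $1-h_j$, so maximality implies that $h_0$ is the smallest of these numbers. Hence

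$$\frac{\|t(x)\|^2}{1+\|t(x)\|^2}=h_0\le\frac12.\qquad\square$$

**Lemma 7.5** *Let $z^{(1)},\dots,z^{(r)}\in P$ with $r\le2n+1$, and let $K\ge1$. There are at most $K$ ellipsoids in $P$ with the following property. For each $J\in[r]^d$, the functional $q\mapsto B_q(J)$ on $\mathcal P_n^d$ is a linear combination of at most $2^d(d+1)$ evaluations in these ellipsoids. The absolute values of the coefficients sum to at most $C_d(1+D/K)$.*

**Proof:** Divide $[r]$ into $k=\min\{r,\lfloor K^{1/d}\rfloor\}$ nonempty blocks, each of size at most $2r/k$. For each of the $k^d\le K$ ordered choices of $d$ blocks, let $U$ be their union and $s=|U|$. Since $r^d\le2^dd!\,D$,

$$s^d\le(2dr/k)^d\le C_d(1+D/K).$$

Define the ellipsoid

$$E_U=\Big\{\sum_{j\in U}t_jz^{(j)}\ \Big|\ \sum_{j\in U}t_j=1,\ \|t-e/s\|\le1/s\Big\}.$$

Its coefficient vectors are nonnegative, so $E_U\subseteq P$.

Let $c$ be the center of $E_U$, and let $x$ be a convex combination of the points indexed by $U$. Every probability vector is within distance $1$ of $e/s$. Hence the points $c+\frac{h}{ds}(x-c)$, for $h=0,\dots,d$, lie in $E_U$. Lagrange extrapolation to $h=ds$ recovers $q(x)$ from the values at these points, with coefficients at most $(ds)^d$ in absolute value.

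Given $J$, choose $U$ containing its indices, and apply this extrapolation to each term of (5). □

**Theorem 7.6** *Let $K\ge1$ and $f\in\mathcal P_n^d$. There are nonadaptive deterministic $K$-ellipsoid methods with the following guarantees.*

1. *On any polytope, under independent $N(0,\sigma^2)$ noise and for $0<\varepsilon\le\sigma$, estimation to accuracy $\varepsilon$ takes at most $C_dD(1+D/K)^2\sigma^2/\varepsilon^2$ evaluations.*
2. *On a simplex, under the same conditions, minimization to accuracy $\varepsilon$ takes at most $C_dD(1+D/K)^2(\sigma^2/\varepsilon^2)\log D$ evaluations.*
3. *On a simplex $S$, if $|\xi_i|\le\delta$, then $C_dD$ evaluations make both $\|m-f\|_S$ and $f(\hat x)-\min_Sf$ at most $C_d\,\delta(1+D/K)$.*

**Proof:** For the first claim, take the points of Lemma 7.4. For each nondecreasing $J$, estimate $B_f(J)$ by Lemma 7.5, replacing each required value by the average of $\nu$ fresh evaluations. Extend the estimates $\hat B(J)$ by symmetry, and set

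$$m(x)=\sum_J\hat B(J)\,t(x)_J.$$

This uses at most $C_dD\nu$ evaluations. The errors for distinct nondecreasing $J$ are independent centered Gaussians, with variances at most

$$\tau^2=C_d(1+D/K)^2\sigma^2/\nu.$$

Each $J$ has at most $d!$ rearrangements, so (4) gives

$$\mathbb E\,(m(x)-f(x))^2\le d!\,\tau^2\|t(x)\|^{2d}\le d!\,\tau^2.$$

By Chebyshev's inequality, $\nu=\lceil C_d(1+D/K)^2\sigma^2/\varepsilon^2\rceil$ suffices.

On a simplex, use its vertices instead, with $t=\lambda$. The numbers $\lambda(x)_J$ are nonnegative and sum to one on $S$, so

$$\|m-f\|_S\le\max_J|\hat B(J)-B_f(J)|.$$

A minimizer $\hat x$ of $m$ on $S$ satisfies $f(\hat x)-\min_Sf\le2\|m-f\|_S$. The second claim follows from the Gaussian tail bound and a union bound over the $D$ estimates. The third follows from Lemma 7.5 with $\nu=1$. □

These methods do not depend on the use of degenerate ellipsoids. Shrinking the points $z^{(j)}$ slightly toward an interior point changes the bounds on $t$ arbitrarily little. Each $E_U$ then lies in the interior of $P$ and can be thickened.

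## 8 Summary

Over all polytopes, the best poisedness constant that one inscribed ellipsoid can guarantee has order $n^{d/2}$. The worst-case cost of pointwise estimation from $K$ ellipsoids, under Gaussian noise with $\varepsilon\le\sigma$, has order (1). On a simplex, an ellipsoidal method therefore needs $\Omega(n)$ sample regions for linear objectives, and $\Omega(n^2)$ for quadratic objectives, to match the estimation cost of one batch of polyhedral sampling. No choice of centers, shapes or sample points avoids this.

These results concern dependence on the dimension and on noise. They do not conflict with the convergence analysis of [1], which assumes exact values in a fixed dimension. Our constants have not been optimized, so the bounds do not by themselves account for the low-dimensional experiments reported there. For $d\ge2$, the minimization bounds concern global minimization of possibly nonconvex polynomials, while for $d=1$ the problem is a linear program. For minimization under Gaussian noise, a factor $\log D$ separates our upper and lower bounds.
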